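# A Short Proof of the Iteration Bound of a Full-NT Step Infeasible Interior-Point Algorithm for Monotone Mixed Symmetric Cone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the complexity theorem of Nakhaei Amroudi, Shojaeifard and Pirhaji on monotone mixed linear complementarity problems over a symmetric cone of rank $r$. We assume that the starting point dominates a solution and that the diagonal block belonging to the free variables is invertible. With the original parameters, the algorithm never takes a centering step, and the factor $188r$ in its iteration bound becomes $66r$. The matrix need not be symmetric, and no bound on its norm is required.

*2010 Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Monotone complementarity problem, Euclidean Jordan algebra, Infeasible interior-point method, Nesterov-Todd direction.

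## 1. Introduction

The mixed symmetric cone linear complementarity problem (MSLCP) is a linear complementarity problem (LCP) in which some variables lie in a symmetric cone and the others are free.

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=Tr(x\circ s)$. Let $\mathcal U$ be a Euclidean space, let $q\in\mathcal V\times\mathcal U$, and let

$$M=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix}$$

be a linear operator on $\mathcal V\times\mathcal U$. Throughout, $M$ is *monotone*, that is, $\langle u,Mu\rangle\ge0$ for all $u$, and $M_{22}$ is invertible. The MSLCP asks for $(x,y,s)\in\mathcal K\times\mathcal U\times\mathcal K$ with

$$\binom s0=M\binom xy+q,\qquad x\circ s=0 .$$

Polynomial bounds for infeasible interior-point methods for monotone LCPs go back to Zhang [17] and Potra [11]. Rangarajan [12] obtained such bounds for optimization over symmetric cones. Roos [13] introduced a full-step method that alternates a feasibility step with centering steps, and Gu, Zangiabadi and Roos [3] extended it to symmetric cones with the Nesterov-Todd (NT) direction. Roos [14] later removed the centering steps by means of a sharper proximity lemma. His variant was carried over to LCPs by Lesaja and Ozen [8], and to symmetric cone LCPs by Kheirfam [5] and by Kheirfam and Mahdavi-Amiri [6].

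For MSLCPs with $M$ symmetric and $M_{22}$ positive definite, Nakhaei Amroudi, Shojaeifard and Pirhaji [9, Theorem 4.11] stated the bound $188\,r\log(C/\varepsilon)$. Here $C$ is the larger of the initial gap and the initial residual norm, and the starting point must dominate a solution. We prove this theorem for the same algorithm and parameters, with the bound $\lceil 66\,r\log(C/\varepsilon)\rceil$.

The order of the bound and the possibility of avoiding centering are known from the works above. The contribution here is the shorter proof. Full-step analyses usually contain three stages: see [3, 9] for symmetric cones, and [7, Section 4] for a recent instance of the first two on the orthant. Each stage is replaced here by a few lines.

1. *Length of the step.* The usual route estimates the scaling point in terms of the iterates and then estimates the iterates. We need neither estimate. In the scaled space, the residual is represented by two elements $a,b\in\mathcal K$. One monotonicity inequality bounds $a$ and $b$, and a second bounds the step by them.
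2. *Positivity.* A continuity argument along the step is unnecessary, because the scaled step is shorter than the smallest eigenvalue of the scaled iterate.
3. *Proximity.* Similarity relations between the old and new scaled iterates are unnecessary, because the squared proximity is a scaling-invariant polynomial in $x$ and $s$.

We also do not use the existence of a central path, a Schur complement, the convergence of centering steps, or the sharper lemma of [14].

The two comparison points in the first item are classical; see [11, 17], [16, Chapter 6] and [7, Lemmas 4.4 and 4.6]. On the orthant, our inequality (2.2) is the familiar passage from the 2-norm to the 1-norm that accompanies them. The saving comes from making both comparisons with the same scaled pair $a,b$. Lemma 4.1 is a form of an inequality of Schmieta and Alizadeh [15, Lemma 30], and we prove it in full.

Section 2 states the textbook facts that we use, and Section 3 recalls the algorithm. Section 4 contains the proof. Section 5 compares the result with the statement and argument in [9].

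## 2. Preliminaries

Write $L(x)u=x\circ u$, $P(x)=2L(x)^2-L(x^2)$ and $\|x\|=\sqrt{\langle x,x\rangle}$. The relation $x\preceq s$ means $s-x\in\mathcal K$. We use the following facts from [1, Chapters II and III].

**(F1)** Every $x\in\mathcal V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, where the $c_i$ are idempotents of trace $1$ with sum $e$ and $c_i\circ c_j=0$ for $i\ne j$. One has $x\in\mathcal K$ if and only if all $\lambda_i\ge0$, and $x\in\operatorname{int}\mathcal K$ if and only if all $\lambda_i>0$. Powers of $x$ are taken eigenvalue by eigenvalue, and $\|x\|^2=\sum_i\lambda_i^2$.

**(F2)** The operator $L(x)$ is self-adjoint. If $x,s\in\mathcal K$, then $L(x)$ is positive semidefinite and $\langle x,s\rangle\ge0$.

**(F3)** If $u\in\operatorname{int}\mathcal K$, then $G=P(u)$ is positive definite and maps $\mathcal K$ and $\operatorname{int}\mathcal K$ onto themselves. Moreover, $P(Gx)=GP(x)G$ for all $x$.

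Put $\|x\|_\infty=\max_i|\lambda_i|\le\|x\|$. Applying (F2) to $x-\lambda_{\min}(x)e$ and $\lambda_{\max}(x)e-x$ shows that the spectrum of $L(x)$ lies in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. Hence, for $v\succeq\lambda e$ with $\lambda>0$ and any $x,u\in\mathcal V$,

$$\|x\circ u\|\le\|x\|\,\|u\|,\qquad \lambda\|u\|\le\|v\circ u\|. \tag{2.1}$$

For the same $v$, (F1) and (F2) give

$$\lambda\|a\|\le\lambda\,Tr(a)\le\langle v,a\rangle\qquad(a\in\mathcal K). \tag{2.2}$$

For $x,s\in\operatorname{int}\mathcal K$, the NT scaling point [2, 10] is $w=P(x^{1/2})u^{-1/2}$, where $u=P(x^{1/2})s$. By (F3),

$$P(w)s=P(x^{1/2})P(u^{-1/2})u=P(x^{1/2})e=x .$$

Set $D=P(w^{1/2})$. Then $D^2=P(De)=P(w)$, so $D=P(w)^{1/2}$ and $D^{-1}x=Ds$.

## 3. The Infeasible Interior-Point Algorithm

We assume that the MSLCP has a solution $z^*=(x^*,y^*,s^*)$ with

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d, \tag{3.1}$$

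where $\rho_p,\rho_d>0$. The starting data are $z^0=(x^0,y^0,s^0)=(\rho_pe,0,\rho_de)$ and $\mu^0=\rho_p\rho_d$. Thus $x^*\preceq x^0$, $s^*\preceq s^0$ and $\langle x^0,s^0\rangle=r\mu^0$.

The residual of $z=(x,y,s)$ is the affine function

$$R(z)=\binom s0-M\binom xy-q ,$$

and we put $R^0=R(z^0)$. If $R(z)=R(z')$, then $\binom{s-s'}{0}=M\binom{x-x'}{y-y'}$. Monotonicity therefore gives

$$R(z)=R(z')\quad\Longrightarrow\quad\langle x-x',s-s'\rangle\ge0. \tag{3.2}$$

For $\nu\in(0,1]$, we call $z$ *strictly feasible for the perturbed problem* $P_\nu$ if $R(z)=\nu R^0$ and $x,s\in\operatorname{int}\mathcal K$. We always take $\mu=\nu\mu^0$. The scaled iterate and the proximity measure are

$$v=\frac{D^{-1}x}{\sqrt\mu}=\frac{Ds}{\sqrt\mu}\in\operatorname{int}\mathcal K,\qquad\delta(x,s;\mu)=\|e-v^2\| .$$

A direction $\Delta z=(\Delta x,\Delta y,\Delta s)$ is scaled in the same way:

$$d_x=\frac{D^{-1}\Delta x}{\sqrt\mu},\qquad d_s=\frac{D\Delta s}{\sqrt\mu}.$$

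In this notation, the feasibility direction of [9, (3.4)], with parameter $\theta\in(0,1)$, is defined by

$$M\binom{\Delta x}{\Delta y}-\binom{\Delta s}{0}=\theta\nu R^0,\qquad v\circ(d_x+d_s)=(1-\theta)e-v^2. \tag{3.3}$$

The first equation says that $R(z+\Delta z)=R(z)-\theta\nu R^0$.

**Lemma 3.1.** *For $x,s\in\operatorname{int}\mathcal K$, system (3.3) has exactly one solution.*

*Proof.* The system is square, so consider a solution of its homogeneous version. It satisfies $d_x+d_s=0$ by (2.1) and $\langle d_x,d_s\rangle\ge0$ by (3.2). Hence $d_x=d_s=0$. Then $M_{22}\Delta y=0$, so $\Delta y=0$. $\square$

```
Input: accuracy ε > 0;  ρ_p, ρ_d as in (3.1);
       θ = 1/(66r);  τ = 1/16.

z := z⁰;  ν := 1;  μ := μ⁰;
while max{rμ, ‖R(z)‖} ≥ ε do
    feasibility step:  z := z + Δz, with Δz from (3.3);
    update:            ν := (1−θ)ν;  μ := (1−θ)μ;
    while δ(x,s;μ) ≥ τ do
        take a centering step;
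    end
end
```

Figure 1. The algorithm of [9] with its original parameters.

The centering direction is that of [9, (3.5)]. Its form is irrelevant here, since the inner loop will never be entered. An *$\varepsilon$-solution* is an iterate with $x,s\in\operatorname{int}\mathcal K$ that passes the stopping test. Remark 4.5 treats the variant in which $\langle x,s\rangle$ replaces $r\mu$ in that test.

## 4. Analysis of the Algorithm

The first lemma allows us to estimate the proximity of the new iterate in the old scaling.

**Lemma 4.1.** *Let $\xi,\sigma,u\in\operatorname{int}\mathcal K$, $G=P(u)$ and $\mu>0$. If $x=\sqrt\mu\,G\xi$ and $s=\sqrt\mu\,G^{-1}\sigma$, then*

$$\delta(x,s;\mu)\le\|e-\xi\circ\sigma\| .$$

*Proof.* By (F3), $\langle x,s\rangle=\mu\langle\xi,\sigma\rangle$ and $\langle P(x)s,s\rangle=\mu^2\langle P(\xi)\sigma,\sigma\rangle$. The same identities hold with $(D,v,v)$ in place of $(G,\xi,\sigma)$. Since $P(v)v=v^3$, we obtain

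$$\delta(x,s;\mu)^2=r-2\langle v,v\rangle+\langle P(v)v,v\rangle=r-2\langle\xi,\sigma\rangle+\langle P(\xi)\sigma,\sigma\rangle .$$

Replacing $P(\xi)$ by $L(\xi)^2$ turns the last expression into $\|e-\xi\circ\sigma\|^2$. It remains to show that $L(\xi)^2-P(\xi)$ is positive semidefinite.

Write $\xi=\sum_i\lambda_ic_i$ and $A_i=L(\xi)-\lambda_iI$. Expanding the sum below gives the variance identity familiar from Kadison's inequality [4]:

$$L(\xi)^2-P(\xi)=L(\xi^2)-L(\xi)^2=\sum_iA_iL(c_i)A_i .$$

Each summand is positive semidefinite by (F2). $\square$

### 4.1. Upper Bound for $\|d_x\|$ and $\|d_s\|$

**Lemma 4.2.** *Assume (3.1). Let $z$ be strictly feasible for $P_\nu$, with $\delta=\delta(x,s;\mu)<1$. Then*

$$\max\{\|d_x\|,\|d_s\|\}\le\frac{\delta+9\theta r}{\sqrt{1-\delta}} .$$

*Proof.* Put $\lambda=\sqrt{1-\delta}$. The eigenvalues of $v^2$ lie in $[1-\delta,1+\delta]$, so $v\succeq\lambda e$ and $\langle x,s\rangle=\mu\|v\|^2\le2r\mu$. By (2.1) and (3.3),

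$$\lambda\|d_x+d_s\|\le\delta+\theta\sqrt r . \tag{4.1}$$

Define

$$\bar z=(\bar x,\bar y,\bar s)=\nu(z^0-z^*),\qquad a=\frac{D^{-1}\bar x}{\sqrt\mu},\qquad b=\frac{D\bar s}{\sqrt\mu}.$$

By (3.1), $0\preceq\bar x\preceq\nu x^0$ and $0\preceq\bar s\preceq\nu s^0$. In particular, $a,b\in\mathcal K$. Adding $t\bar z$ to a point adds $t\nu R^0$ to its residual. Hence the three points

$$z,\qquad z^*+\bar z,\qquad z+\Delta z+\theta\bar z$$

have the same residual $\nu R^0$.

Apply (3.2) to the first and second points. Expand, discard the nonnegative terms $\langle x,s^*\rangle$ and $\langle x^*,s\rangle$, and use $\langle x^*,s^*\rangle=0$. This gives

$$\langle s,\bar x\rangle+\langle x,\bar s\rangle\le\langle x,s\rangle+\langle\bar x,s^*+\bar s\rangle+\langle x^*,\bar s\rangle .$$

Since $0\preceq s^*+\bar s\preceq s^0$ and $0\preceq x^*\preceq x^0$, each of the last two terms is at most $\nu\langle x^0,s^0\rangle=r\mu$. The left side equals $\mu\langle v,a+b\rangle$. Thus, by (2.2),

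$$\lambda(\|a\|+\|b\|)\le\langle v,a+b\rangle\le4r. \tag{4.2}$$

Now apply (3.2) to the first and third points. This gives $\langle d_x+\theta a,\,d_s+\theta b\rangle\ge0$. If two vectors have a nonnegative inner product, neither is longer than their sum. The triangle inequality, (4.1) and (4.2) therefore yield

$$\max\{\|d_x\|,\|d_s\|\}\le\|d_x+d_s\|+2\theta(\|a\|+\|b\|)\le\frac{\delta+\theta\sqrt r+8\theta r}{\lambda}.$$

The claim follows from $\sqrt r\le r$. $\square$

### 4.2. The Value $\theta=1/(66r)$

**Lemma 4.3.** *Assume (3.1) and let $\theta=1/(66r)$. Let $z$ be strictly feasible for $P_\nu$, with $\delta(x,s;\mu)\le1/16$. Then $z^+=z+\Delta z$ is strictly feasible for $P_{(1-\theta)\nu}$, and $\delta(x^+,s^+;\mu^+)<1/16$ for $\mu^+=(1-\theta)\mu$.*

*Proof.* By (3.3), $R(z^+)=(1-\theta)\nu R^0$. Since $\frac1{16}+\frac9{66}<\frac15$, Lemma 4.2 gives

$$\max\{\|d_x\|^2,\|d_s\|^2\}<\frac1{25}\cdot\frac{16}{15}<\frac1{20}.$$

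As $v\succeq\sqrt{15/16}\,e$, the elements

$$\xi=\frac{v+d_x}{\sqrt{1-\theta}},\qquad\sigma=\frac{v+d_s}{\sqrt{1-\theta}}$$

lie in $\operatorname{int}\mathcal K$. So do $x^+=\sqrt{\mu^+}D\xi$ and $s^+=\sqrt{\mu^+}D^{-1}\sigma$. The second equation of (3.3) gives

$$\xi\circ\sigma=e+\frac{d_x\circ d_s}{1-\theta}. \tag{4.3}$$

By Lemma 4.1 and (2.1),

$$\delta(x^+,s^+;\mu^+)\le\frac{\|d_x\|\,\|d_s\|}{1-\theta}<\frac1{20}\cdot\frac{66}{65}<\frac1{16}.\qquad\square$$

### 4.3. Complexity Bound

Put $C=\max\{Tr(x^0\circ s^0),\|R^0\|\}$. We take $0<\varepsilon<C$, which is the range in which the bound of [9] is positive.

**Theorem 4.4.** *Let $M$ be monotone with $M_{22}$ invertible. Suppose that the MSLCP has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Then the algorithm in Figure 1 is well defined, takes no centering step, and returns an $\varepsilon$-solution after at most*

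$$\left\lceil66\,r\log\frac C\varepsilon\right\rceil$$

*full NT steps in total. This number is at most $188\,r\log(C/\varepsilon)$ whenever the latter is at least $1$.*

*Proof.* The point $z^0$ is strictly feasible for $P_1$ and has $v=e$, so its proximity is $0$. By Lemmas 3.1 and 4.3 and induction, every feasibility step is defined and the inner loop is never entered. The $k$-th iterate is strictly feasible for $P_\nu$ with $\nu=(1-\theta)^k$. For $k\ge1$ it satisfies

$$\max\{r\mu,\|R(z)\|\}=(1-\theta)^kC<C\exp(-k\theta).$$

Put $t=r\log(C/\varepsilon)$. The right side is at most $\varepsilon$ once $k\ge66t$, which proves the bound. The last assertion follows from $\lceil66t\rceil\le\max\{1,132t\}$. $\square$

If $0<188t<1$, the algorithm takes exactly one step. In that case the bound of [9] must also be read as rounded up.

**Remark 4.5.** At termination, $\langle x,s\rangle=\mu\|v\|^2\le\frac{17}{16}r\mu<\frac{17}{16}\varepsilon$. One may instead require $\langle x,s\rangle<\varepsilon$ in the stopping test. By (4.1),

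$$\langle d_x,d_s\rangle\le\frac14\|d_x+d_s\|^2\le\frac4{15}\left(\frac1{16}+\frac1{66}\right)^2<\frac1{132}=\frac{\theta r}2 .$$

Taking traces in (4.3) gives $\langle x^+,s^+\rangle\le(1-\theta/2)r\mu$. After $k$ steps, both $\langle x,s\rangle$ and $\|R(z)\|$ are therefore at most $(1-\theta/2)^kC$. This variant stops within $\lceil132\,r\log(C/\varepsilon)\rceil$ steps, so its constant is also below $188$.

## 5. Concluding Remarks

Theorem 4.4 contains Theorem 4.11 of [9], where $r$ is denoted by $r_2$. The estimates use $M$ only through implication (3.2), which explains why neither its symmetry nor its size matters.

The proof also repairs two points in the original argument.

- That argument assumes $\rho_p\|M_{11}-M_{12}M_{22}^{-1}M_{21}\|_\infty\le\rho_d$ in [9, (4.15)], although the theorem does not list this condition.
- It requires the right side of [9, (4.28)] to be at most $1-\theta$. For $\theta=1/(66r)$, that expression is at least $2\big((1+3\sqrt r)/22\big)^2$, which exceeds $1$ when $r\ge25$.

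Lemma 4.2 needs no norm condition and holds for every rank, so the theorem is valid under the hypotheses with which it was stated.

## References

1. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.
2. L. Faybusovich, *A Jordan-algebraic approach to potential-reduction algorithms*, Math. Z., 239 (2002), pp. 117-129.
3. G. Gu, M. Zangiabadi, and C. Roos, *Full Nesterov-Todd step infeasible interior-point method for symmetric optimization*, European J. Oper. Res., 214 (2011), pp. 473-484.
4. R.V. Kadison, *A generalized Schwarz inequality and algebraic invariants for operator algebras*, Ann. of Math., 56 (1952), pp. 494-503.
5. B. Kheirfam, *A full step infeasible interior-point method for Cartesian $P_*(\kappa)$-SCLCP*, Optim. Lett., 10 (2016), pp. 591-603.
6. B. Kheirfam and N. Mahdavi-Amiri, *An improved infeasible interior-point method for symmetric cone linear complementarity problem*, Bull. Iranian Math. Soc., 42 (2016), no. 7, pp. 55-66.
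7. J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.
8. G. Lesaja and M. Ozen, *Improved full-Newton-step infeasible interior-point method for linear complementarity problems*, Croat. Oper. Res. Rev., 7 (2016), pp. 1-18.
9. A. Nakhaei Amroudi, A.R. Shojaeifard, and M. Pirhaji, *A full-NT step infeasible interior-point algorithm for mixed symmetric cone LCPs*, Sahand Commun. Math. Anal., 14 (2019), pp. 127-146.
10. Yu.E. Nesterov and M.J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 1-42.
11. F.A. Potra, *An $O(nL)$ infeasible-interior-point algorithm for LCP with quadratic convergence*, Ann. Oper. Res., 62 (1996), pp. 81-102.
12. B.K. Rangarajan, *Polynomial convergence of infeasible-interior-point methods over symmetric cones*, SIAM J. Optim., 16 (2006), pp. 1211-1229.
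13. C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM J. Optim., 16 (2006), pp. 1110-1136.
14. C. Roos, *An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization*, SIAM J. Optim., 25 (2015), pp. 102-114.
15. S.H. Schmieta and F. Alizadeh, *Extension of primal-dual interior point algorithms to symmetric cones*, Math. Program., 96 (2003), pp. 409-438.
16. S.J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
17. Y. Zhang, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM J. Optim., 4 (1994), pp. 208-227.
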